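# The Hessian for Partially Observed Diffusions with a Finite-Range Sensor: A Phase Transition of Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-likelihood and its Hessian, at arbitrary parameter values and for long data records, for a one-dimensional ergodic diffusion observed in Gaussian noise. The coefficients are smooth, and outside a bounded interval the sensor vanishes and the drift is a constant restoring force. The limiting log-likelihood can undergo a phase transition, beyond which it no longer depends on the sensor. We prove that it is nevertheless infinitely differentiable, and that the normalized score, Hessian and all higher derivatives converge locally uniformly in probability.

These results follow from a theorem on random partition functions. It also covers the disordered pinning model with return probabilities of order $r^{-(1+\alpha)}$ and non-constant i.i.d. disorder having all exponential moments. For that model we prove that the free energy is $C^\infty$ across the critical curve whenever $\alpha\ge 1/2$, and for $0<\alpha<1/2$ whenever the quenched and annealed critical points differ. The transition is therefore of infinite order, as predicted by Tang and Chaté and by Derrida and Retaux. We do not obtain the predicted form of the essential singularity.

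## 1 Introduction

Likelihood inference for a hidden diffusion is usually carried out by following derivatives of the log-likelihood. Consider
$$
dX_t=a_\theta(X_t)\,dt+dW_t,\quad X_0=x_\star\in\mathbb R,\qquad Y_p=h_\theta(X_p)+\sigma_\theta\,\epsilon_p,\quad p\ge1, \tag{1.1}
$$
where $W$ is a Brownian motion and the $\epsilon_p$ are independent standard Gaussian variables. Let $\ell_n(\theta)$ be the log-likelihood of $Y_1,\dots,Y_n$. Heng, Houssineau and Jasra [14] construct unbiased estimators of the score in models of this kind. Chada, Jasra and Yu [4] do the same for the Hessian, with a theory for bounded drifts and fixed $n$, and use it in Newton's method on long records. That method evaluates the Hessian far from the true parameter. One would therefore like to know whether $n^{-1}\nabla^2\ell_n(\theta)$ stays bounded, and converges, at every $\theta$.

Convergence of the observed information and analyticity of limiting log-likelihoods are known under uniform mixing conditions [11, 21]. Results for non-compact models mainly concern consistency [9, 10], or stability of the filter when the dynamics are correctly specified [23]. For a bounded drift there is an obstruction at other parameter values. Staying far away has a finite cost per unit time, so a model that fits badly may explain the data by sending the hidden path out of the range of the sensor. The Hessian contains a conditional variance [18], which could grow much faster than $n$ where the two explanations compete.

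In this work we settle the question when, outside a bounded interval, the sensor vanishes and the drift is a constant restoring force. The phase transition does occur (Proposition 4.1). However, the limiting log-likelihood is $C^\infty$, and all normalized derivatives converge uniformly across the transition (Theorem 2.1).

The likelihood of this model is a partition function of disordered pinning type, and the order of the pinning transition is a long-standing problem in its own right. Giacomin and Toninelli proved that the free energy is $C^\infty$ inside the localized phase [13] and vanishes at least quadratically at the critical point [12]; see also [3]. To our knowledge the quadratic bound has remained the best one in the disorder-relevant regime with $\alpha>0$. Tang and Chaté [22] and Derrida and Retaux [7] predicted a transition of infinite order. This has been proved for a recursive toy model [5], and for $\alpha=0$ [1], where the model without disorder already has this property. We prove it for all $\alpha\ge1/2$, and for $0<\alpha<1/2$ when disorder shifts the critical point (Theorem 4.1).

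Several of our tools have precedents. We use the rare-stretch strategy of [12], the fractional moment criterion of [6], and independent replicas as in [13]. Lemma 3.3 and its use are close in spirit to work of Junk [15] and Junk and Lacoin [16] on the critical moment exponent of directed polymers, a different model for which Lacoin [17] has proved a transition of infinite order. The relevance of disorder for $\alpha=1/2$ was established in [8]; see also [2]. We do not use that result, since our data are dependent.

### 1.1 Outline

Section 2 gives the model, its representation as a partition function, and the main results. Section 3 proves the general theorem. Section 4 treats a sensor with unknown gain and the classical pinning model. We summarize in Section 5, and the appendix verifies the representation.

## 2 Model

We first state the result for diffusions, and then the general result from which it follows.

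### 2.1 Notation

The set $\Theta\subseteq\mathbb R^{d_\theta}$ is open, and $\partial^{\mathbf a}$ is a partial derivative in $\theta$ with multi-index $\mathbf a$. We write $\psi(y;m,\sigma^2)$ for the Gaussian density. Positive constants $c,C$ may change from line to line. For a given $\alpha>0$ we set
$$\kappa=1+\alpha,\qquad \gamma=1/\kappa .$$

### 2.2 Diffusion Process

We impose the following condition on (1.1).

**(D1)** The functions $a_\theta(x)$, $h_\theta(x)$ and $\sigma_\theta>0$ are smooth in all their arguments. There is $b_0$ such that, for $|x|\ge b_0$, one has $a_\theta(x)=-\mu_\theta\,\mathrm{sign}(x)$ with $\mu_\theta>0$, and $h_\theta(x)=0$. No $h_\theta$ is identically zero.

**Theorem 2.1.** *Assume (D1), and let the data be generated at $\theta_\star\in\Theta$. Put $m_2=\lim n^{-1}\sum_{p\le n}Y_p^2$. For every $\theta$, almost surely,*
$$
\frac{\ell_n(\theta)}n\to\ell(\theta)=-\frac12\log(2\pi\sigma_\theta^2)-\frac{m_2}{2\sigma_\theta^2}-\frac{\mu_\theta^2}{2}+F(\theta),
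$$
*where $F\ge0$ is deterministic. Moreover:*

1. *$\ell\in C^\infty(\Theta)$, and $n^{-1}\partial^{\mathbf a}\ell_n\to\partial^{\mathbf a}\ell$ uniformly on compact sets, in probability, for every $\mathbf a$.*
2. *If $F(\theta)=0$, then all derivatives of $F$ vanish at $\theta$.*

### 2.3 Contact Representation

Let $\mathsf B$ be a space with a finite non-zero measure $dx$, and let $x_\star\in\mathsf B$. A *configuration* is a finite sequence of *contacts* $(t_i,x_i)\in\mathbb N\times\mathsf B$ with increasing times. Consecutive contacts are joined by *jumps*. With $(t_0,x_0)=(0,x_\star)$, define
$$
Z_n(\theta)=\sum_{k\ge0}\ \sum_{0<t_1<\dots<t_k\le n}\int\prod_{i=1}^k\big\{K_\theta(t_i-t_{i-1},x_{i-1},x_i)\,w_\theta(Y_{t_i},x_i)\big\}\,\bar K_\theta(n+1-t_k,x_k)\,dx_{1:k}. \tag{2.1}
$$
The integrand is the *weight* of the configuration. We regard $\bar K_\theta$ as a final jump to time $n+1$. The assumptions are as follows.

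**(A1)** The functions $K_\theta,\bar K_\theta,w_\theta$ are positive, measurable and smooth in $\theta$. There is a function $u\ge1$ such that, locally uniformly in $\theta$ and for every $\mathbf a$ (including $0$),
$$
\min(K_\theta,\bar K_\theta)\ge c\,r^{-\kappa},\qquad |\partial^{\mathbf a}K_\theta|+|\partial^{\mathbf a}\bar K_\theta|\le C_{\mathbf a}r^{-\kappa},\qquad |\partial^{\mathbf a}\log w_\theta(y,x)|\le C_{\mathbf a}u(y).
$$
Here $r$ is the first argument of the kernels.

**(A2)** There are random times $0=T_0<T_1<\cdots$ such that the *cycles* $(Y_{T_{j-1}+1},\dots,Y_{T_j})$ are i.i.d. The variables $u(Y_{T_j})$ are bounded by a constant, and $U_j=\sum_{T_{j-1}<t\le T_j}u(Y_t)$ has an exponential moment. We write $L_j=T_j-T_{j-1}\le U_j$.

**(A3)** One of the following holds.

- (a) $\alpha\ge1/2$ and $\mathbb P(L_1=1)>0$. For every $\theta$ and $C$, the variance of $\int\rho(x)w_\theta(Y_1,x)\,dx$ given $L_1=1$ is bounded away from zero over measurable $\rho:\mathsf B\to[1,C]$.
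- (b) For every $\theta$, $\sup_j\mathbb E[Z_{T_j-1}(\theta)]=\infty$.

The next result is proved in Appendix A. There $\mathsf B$ is an interval, and contacts are the observation times at which $X$ lies in it.

**Proposition 2.1.** *Assume (D1), and let $A_\theta(x)=\int_0^xa_\theta$. On every relatively compact open subset of $\Theta$,*
$$
\ell_n(\theta)=\sum_{p=1}^n\log\psi(Y_p;0,\sigma_\theta^2)-\frac{n\mu_\theta^2}2-A_\theta(x_\star)+\log Z_n(\theta),
$$
*where $Z_n$ has the form (2.1) and satisfies (A1) with $\alpha=1/2$ and $u(y)=1+y^2$. The law of the data is absolutely continuous with respect to a law satisfying (A2) and (A3)(a).*

### 2.4 Hessian Expression

Normalizing the weights in (2.1) gives a probability measure $\langle\cdot\rangle$ on configurations. If $\mathcal H$ is the logarithm of the weight, then
$$
\nabla^2\log Z_n=\langle\nabla^2\mathcal H\rangle+\langle\nabla\mathcal H\,\nabla\mathcal H^{*}\rangle-\langle\nabla\mathcal H\rangle\langle\nabla\mathcal H\rangle^{*}.
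$$
This is the identity of [18], on which the estimator of [4] is based. More generally, $\partial^{\mathbf a}\log Z_n$ is a finite sum of joint cumulants of derivatives of $\mathcal H$.

**Theorem 2.2.** *Assume (A1–A3). For every $\theta$, the sequence $n^{-1}\log Z_n(\theta)$ converges almost surely to a constant $F(\theta)\ge0$. Moreover:*

1. *$F\in C^\infty(\Theta)$, and $n^{-1}\partial^{\mathbf a}\log Z_n\to\partial^{\mathbf a}F$ uniformly on compact sets, in probability, for every $\mathbf a$.*
2. *If $F(\theta)=0$, then $\mathbb E|\partial^{\mathbf a}\log Z_n(\theta)|=O(n^\varepsilon)$ for all $\varepsilon>0$ and $\mathbf a\ne0$. In particular, all derivatives of $F$ vanish at $\theta$.*

Almost sure convergence and convergence in probability are preserved by an absolutely continuous change of law. Theorem 2.1 therefore follows from Proposition 2.1 and Theorem 2.2.

## 3 Analysis

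This section proves Theorem 2.2. We assume (A1–A3), fix $\theta_0\in\Theta$, and work in a compact neighbourhood of $\theta_0$.

### 3.1 Strategy

The argument is organized by $\lambda^*$, the largest power of the partition function whose mean stays bounded. If $\lambda^*>\gamma$, then $F$ vanishes nearby (Proposition 3.1).

At a point of transition we therefore have $\lambda^*\le\gamma$. Stretches of data of weight $x$ then occur with probability at least $x^{-\gamma-o(1)}$, so they are almost worth the jump needed to reach them. Any polynomial gain from the contacts between two such stretches would tip the balance. This limits the number of contacts within one correlation length $\xi$ to $\xi^{o(1)}$ (Proposition 3.2).

The same stretches force independent configurations to meet about once per correlation length (Proposition 3.3). Each cumulant then receives a contribution $\xi^{o(1)}$ from every $\xi$ observations.

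### 3.2 Basic Inequalities

A *window* is a set of consecutive cycles. We identify it with the times that it covers, and $|I|$ denotes the number of these times. We write $\mathbf P$ for the joint law of the data and of configurations drawn independently from $\langle\cdot\rangle$.

In statements involving a large integer $N$, we put $\Lambda=\lceil\log^2N\rceil$. An event is *overwhelming* if, for every $D$, its complement has probability at most $N^{-D}$ for all large $N$ and all $\theta$ near $\theta_0$. The threshold for $N$ and the neighbourhood may depend on the fixed exponents, but not on $n$ or on the position of a window. By (A2), it is overwhelming that $U_j\le\Lambda$ for any given polynomial number of cycles.

Let $Z_{s,t}(x,x')$ be the total weight of the configurations joining $(s,x)$ to $(t,x')$, with kernel $K$ throughout and no factor $w$ at either end. By (A1), changing $x$ and $x'$ changes it by a bounded factor. Also $w$ is bounded above and below at the times $T_j$. Hence, for a small constant $c_0$, the variables
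$$S_{i,j}=c_0Z_{T_i,T_j}(x_\star,x_\star)\quad(i<j),\qquad S_{i,i}=1,\qquad S_j=S_{0,j}$$
satisfy
$$
S_{i,k}\ge S_{i,j}S_{j,k},\qquad c\,(T_j-T_i)^{-\kappa}\le S_{i,j}\le e^{C(U_{i+1}+\dots+U_j)}\qquad(i<j\le k). \tag{3.1}
$$
The variable $S_{i,j}$ depends only on cycles $i+1,\dots,j$. We call this window a *stretch of weight $x$* if $S_{i,j}\ge x$.

**Insertion.** Suppose that a jump passes over $T_j$ and has an end within distance $d$ of it. Inserting a contact at $T_j$, and integrating over its position, multiplies the weight by at least $cd^{-\kappa}$. So the configurations with a contact or endpoint within distance $d$ of $T_j$ weigh at most $Cd^\kappa$ times those with a contact at $T_j$. In particular,
$$
S_{i,k}\le C\min(T_j-T_i,\,T_k-T_j)^\kappa\,S_{i,j}S_{j,k}\qquad(i<j<k). \tag{3.2}
$$

**Deletion.** The *free weight* of a non-empty configuration is the product of its factors $w$ and of the jumps between its contacts. Let $\hat Z(\mathcal E)$ be the total free weight of a set $\mathcal E$ of non-empty configurations in a window $I$. Then
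$$
\langle\text{the part of the configuration in $I$ belongs to }\mathcal E\rangle\le C|I|^\kappa\hat Z(\mathcal E). \tag{3.3}
$$
To see this, compare with the configuration in which all contacts in $I$ are deleted. If these run from $t_1$ to $t_k$, and their neighbours are at $s$ and $t$, then $t-s\le3|I|(t_1-s)(t-t_k)$. This gives (3.3).

If $T_j\le n<T_{j+1}$, insertion gives $|\log Z_n-\log S_j|\le CU_{j+1}$. By (3.1) and Kingman's theorem, almost surely,
$$
\frac{\log Z_n}{n}\to F=\frac1{\mathbb E L_1}\sup_j\frac{\mathbb E\log S_j}{j}\ge0 .
$$

Define the *correlation length*
$$
\xi(\theta)=\inf\{j\ge2:\ \mathbb E[S_j^{-1/\log j}]\le1/2\}\in\{2,3,\dots,\infty\}.
$$
Since the moments of $T_j/j$ are bounded, (3.1) gives
$$
\sup_{j\ge2}\ \sup_{i\le j}\ \mathbb E[S_i^{-2/\log j}]\le C. \tag{3.4}
$$

**Lemma 3.1.**

1. *If $\xi<\infty$, then $F>0$, and $\mathbb P(S_l\le v)\le Cv^22^{-l/\xi}$ for all $l,v\ge1$.*
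2. *Fix $\varepsilon>0$. Suppose that a window of $j$ cycles contains a stretch of weight $y$ with probability at least $P$, where $j/P\le N^{1-\varepsilon}$ and $y\ge N^\varepsilon(j/P)^\kappa$. If $N$ is large, then $\xi<N$.*

*Proof.* (1) Jensen's inequality gives $\mathbb E\log S_\xi>0$, so $F>0$. By (3.1) and (3.4), $\mathbb E[S_l^{-1/\log\xi}]\le C2^{-l/\xi}$. Now apply Markov's inequality.

(2) Take $\Lambda$ consecutive segments of $l=j\lceil\Lambda/P\rceil$ cycles each. Then $\Lambda l<N$. With probability tending to one, each segment contains a stretch of weight $y$ and all the cycles have length at most $\Lambda$. Joining the stretches by single jumps gives
$$
S_{\Lambda l}\ge y^\Lambda\{c(2l\Lambda)^{-\kappa}\}^{\Lambda+1}\ge N^{\varepsilon\Lambda/3}.
$$
On the complementary event use (3.4) and Cauchy–Schwarz. Thus $\mathbb E[S_{\Lambda l}^{-1/\log(\Lambda l)}]\to0$, and $\xi\le\Lambda l$. ∎

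### 3.3 The Moment Exponent

Put
$$
\lambda^*=\sup\{\lambda\ge0:\ \mathbb E_{}[S_j(\theta_0)^\lambda]\le1\text{ for all }j\}.
$$
The moments are supermultiplicative in $j$, so they are at most $1$ as soon as they are bounded. If $\lambda^*<\infty$, Fatou's lemma gives $\mathbb E[S_j^{\lambda^*}]\le1$ at $\theta_0$.

**Lemma 3.2.** *Let $\lambda>\lambda^*$. For all $\theta$ near $\theta_0$ and all $x\ge2$, there is $1\le l\le C\log x$ with $\mathbb P(S_l\ge x)\ge cx^{-\lambda}$.*

*Proof.* At $\theta_0$ there are $l_0$ and $v>1$ with $\mathbb P(S_{l_0}>v)>v^{-\lambda}$. Otherwise all moments of order below $\lambda$ would be bounded. The strict inequality persists near $\theta_0$. Concatenate $\lceil\log x/\log v\rceil$ such stretches. ∎

Below we *thin* an event, by intersecting it with an independent coin toss, to give it a prescribed smaller probability.

**Lemma 3.3.** *Let $\theta=\theta_0$ and $0<\lambda^*<\infty$. For every $\varepsilon>0$,*
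$$
\sum_{r\le N}\mathbb P(S_r\ge v)\le C_\varepsilon N^\varepsilon v^{-\lambda^*}\qquad(N\ge1,\ v>0). \tag{3.5}
$$
*Consequently $\sum_{r\le N}\mathbb E[S_r^\lambda]\le C_{\varepsilon,\lambda}N^{1-\lambda/\lambda^*+\varepsilon}$ for $0<\lambda<\lambda^*$.*

*Proof.* Let $q=\mathbb P(\max_{1\le r\le j}S_r\ge v)$. Restarting at the first such $r$ and using (3.1), we get
$$q^k\le\mathbb P\Big(\max_{1\le r\le kj}S_r\ge v^k\Big)\le kj\,v^{-k\lambda^*}.$$
Taking $k$-th roots and letting $k$ and then $j$ tend to infinity gives
$$
\mathbb P\Big(\sup_{r\ge1}S_r\ge v\Big)\le v^{-\lambda^*}. \tag{3.6}
$$

We may assume that $N$ is large. Take $\lambda'>\lambda^*$. By Lemma 3.2 there are $x=cN^{1/\lambda'}$ and $l\le C\log N$ such that $\{S_{r,r+l}\ge x\}$ can be thinned to an event $O_r$ of probability $1/(2N)$.

Restrict $r\le N$ to one residue class modulo $l$. Let $E_r$ be the event that $S_r\ge v$ and that $r$ is the last index of the class for which $O_r$ occurs. These events are disjoint. By independence, $\mathbb P(E_r)\ge\mathbb P(S_r\ge v)/(4N)$. On $E_r$ we have $S_{r+l}\ge vx$. Applying (3.6) to each class yields
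$$
\sum_{r\le N}\mathbb P(S_r\ge v)\le4Nl\,(vx)^{-\lambda^*}\le CN^{1-\lambda^*/\lambda'}(\log N)\,v^{-\lambda^*}.
$$
Taking $\lambda'$ close to $\lambda^*$ proves (3.5). The left side of (3.5) is also at most $N$. Integrate the smaller of the two bounds against $\lambda v^{\lambda-1}dv$ to obtain the last assertion. ∎

**Lemma 3.4.** *Let $\theta=\theta_0$. If (A3)(a) holds and $\lambda^*\ge2$, then $\sum_r(\mathbb ES_r)^2<\infty$.*

*Proof.* Let $\mathcal F_j$ be generated by the first $j$ cycles, and let $1\le j<k$. On $\{L_j=1\}$, separate the configurations with and without a contact at $T_j$. This gives
$$
\mathbb E[S_k\mid\mathcal F_j]=A+\int\rho(x)w(Y_{T_j},x)\,dx,
$$
where $A$ and $\rho$ are $\mathcal F_{j-1}$-measurable. Here $\sup\rho\le C\inf\rho$ and $\inf\rho\ge cS_{j-1}\mathbb E[S_{k-j}]$. By (A3)(a) and the orthogonality of martingale increments,
$$
\mathbb E[S_k^2]\ge c\sum_{r=1}^{k-1}(\mathbb ES_r)^2\,\mathbb E[S_{k-1-r}^2].
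$$
If $c\sum_r(\mathbb ES_r)^2>1$, this renewal inequality forces $\mathbb E[S_k^2]$ to grow exponentially. That contradicts $\lambda^*\ge2$. ∎

Write $S_j^{(\delta)}$ for $S_j$ with $w$ replaced by $e^\delta w$.

**Proposition 3.1.** *If $\lambda^*>\gamma$, there are $\delta>0$ and $\lambda\in(0,1]$ such that $\mathbb E[(S_j^{(\delta)})^\lambda]$ is bounded uniformly in $j$ and in $\theta$ near $\theta_0$. In particular $F=0$ and $\xi=\infty$ near $\theta_0$.*

*Proof.* Take $\gamma<\lambda\le1$ with $\lambda<\lambda^*$. Put $e_j=\mathbb E[S_j^\lambda]$ and $e_{-1}=1$. Fix $k\ge1$ and let $l\ge k$.

In $S_l$, consider the first jump that lands after $T_{k-1}$. It starts in a cycle $i<k$, where $i=0$ stands for the origin, and lands in a cycle $j\ge k$. Its weight is at most $C(j-i)^{-\kappa}$. Complete the part before it by a jump to $T_i$ if necessary, and the part after it by a jump from $T_{j-1}$. Then use (3.2) to separate cycles $i$ and $j$. With $G_i=L_i^{2\kappa}S_{i-1,i}$ and $G_0=S_{-1}=1$, we obtain
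$$
S_l\le C\sum_{0\le i<k\le j\le l}S_{i-1}\,G_i\,(j-i)^{-\kappa}\,G_j\,S_{j,l}.
$$
The random factors in each term are independent, and $g=1\vee\mathbb E[G_1^\lambda]$ is finite at $\theta_0$ by Hölder's inequality. Since $\lambda\le1$,
$$
e_l\le Cg^2\sum_{0\le i<k\le j\le l}e_{i-1}(j-i)^{-\kappa\lambda}e_{l-j}.
$$
By induction, $e_l\le\max_{i<k}e_i$ for all $l$ provided that
$$
C'g^2\sum_{0\le i<k}e_{i-1}(k-i)^{1-\kappa\lambda}<1, \tag{3.7}
$$
where $C'$ depends on $\lambda$ but not on $k$.

The same argument applies to $S^{(\delta)}$, with constants uniform in $\delta\in[0,1]$ and in $\theta$. The finitely many expectations in (3.7) are continuous in $(\theta,\delta)$ at $(\theta_0,0)$. Indeed, $S_j$ changes by a factor at most $\exp\{C(|\theta-\theta_0|+\delta)\sum_{i\le j}U_i\}$, so Hölder's inequality and (A2) provide domination. It thus suffices to verify (3.7) at $(\theta_0,0)$ for one $k$.

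The average over $k\le N$ of the sum in (3.7) is at most
$$
CN^{-\min(\kappa\lambda-1,\,1/2)}\Big(1+\sum_{r\le N}e_r\Big). \tag{3.8}
$$
We choose $\lambda$ so that this tends to zero.

- If $\lambda^*\le1$, take $\lambda$ close to $\lambda^*$ and apply Lemma 3.3. This covers (A3)(b), which forces $\lambda^*\le1$ because $Z_{T_j-1}\le CS_j$.
- If (A3)(a) holds and $1<\lambda^*<2$, take $\lambda=1$. Then $\kappa\lambda-1\ge1/2$, and Lemma 3.3 gives $\sum_{r\le N}e_r=o(\sqrt N)$.
- If (A3)(a) holds and $\lambda^*\ge2$, take $\lambda=1$. Lemma 3.4 again gives $\sum_{r\le N}e_r=o(\sqrt N)$.

This proves the moment bound. Jensen's inequality then gives $F=0$, and Lemma 3.1 gives $\xi=\infty$. ∎

### 3.4 Counting Contacts

The *mass* of a configuration in a window is the sum of $u(Y_t)$ over its contacts there.

**Proposition 3.2.** *Fix $\varepsilon>0$. For $N\le\xi(\theta)$, it is overwhelming under $\mathbf P$ that the mass in a given window of $N$ cycles is at most $N^\varepsilon$.*

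We prove this one range of scales at a time. In the next two lemmas we assume that
$$
\lambda^*\le\gamma,\qquad N\le\xi(\theta),\qquad R\ge N^{c_1},\qquad mR^6\le N, \tag{3.9}
$$
where $m,R$ are positive integers and $c_1>0$ is fixed. Group the cycles into *blocks* of $m$, so that block $b$ ends at time $T_{bm}$.

For $b<b'$, consider the non-empty configurations in blocks $b+1,\dots,b'$ whose last contact is in block $b'$. Multiply the free weight of each by $(m+t_1-T_{bm})^{-\kappa}$, where $t_1$ is the time of its first contact. Let $V_{b,b'}$ be the total. It depends only on blocks $b+1,\dots,b'$.

**Lemma 3.5.** *Assume (3.9) and fix $\varepsilon>0$. For large $N$ and $\theta$ near $\theta_0$,*
$$
\sum_{r\le R}\mathbb P(V_{0,r}\ge v)\le N^\varepsilon v^{-\gamma}\qquad(R^{-\kappa}\le v\le R^{2\kappa}).
$$

*Proof.* Suppose that this fails for some $v$. Then there is a residue class $r_0$ modulo $\Lambda$ over which the sum exceeds $N^\varepsilon v^{-\gamma}/\Lambda$.

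Put $x=(mR^2)^\kappa$ and $p=R^{-2}N^{-\varepsilon/8}$. A region of $\Lambda$ blocks consists of $m$ slots of $\Lambda$ cycles. In each slot look for a stretch of weight $x$, of the length given by Lemma 3.2, starting after the first cycle. Apply that lemma with $\lambda$ sufficiently close to $\gamma$. The region then contains such a stretch with probability at least $p$, and we thin this event to probability $p$.

For $b\equiv0$ modulo $\Lambda$ and $0\le b<R$, let $O_b^-$ be this event for the region that ends with block $b$. For $b'\equiv r_0$ and $1\le b'\le2R$, let $O_{b'}^+$ be this event for the region that starts after block $b'$. By stationarity we may allow negative indices. For $r\equiv r_0$ with $r\le R$, let $E_{b,r}$ be the event that

- $V_{b,b+r}\ge v$;
- $b$ is the smallest index for which $O_b^-$ occurs;
- $b+r$ is the largest index for which $O_{b+r}^+$ occurs.

The three conditions are independent, and the events $E_{b,r}$ are disjoint. Since $Rp\to0$,
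$$
\mathbb P\Big(\bigcup E_{b,r}\Big)\ge\frac R\Lambda\cdot\frac{N^\varepsilon v^{-\gamma}}\Lambda\cdot\frac{p^2}2 .
$$

Suppose that $E_{b,r}$ occurs and that all cycles involved have length at most $\Lambda$. Join the first stretch to any configuration counted in $V_{b,b+r}$, and join that to the second stretch. The first of these jumps has length at most $\Lambda^2(m+t_1-T_{bm})$, and the second at most $2m\Lambda^2$. We obtain a stretch of weight
$$
c\,x^2v\,m^{-\kappa}\Lambda^{-4\kappa}\ \ge\ y:=(mR^4v^\gamma)^\kappa N^{-\varepsilon/8}.
$$

The restriction on cycle lengths is overwhelming. So a window of $j=3mR$ cycles contains a stretch of weight $y$ with probability at least $P=R^{-3}v^{-\gamma}N^{5\varepsilon/8}$. Now
$$
j/P=3mR^4v^\gamma N^{-5\varepsilon/8}\le N^{1-\varepsilon/3},\qquad y\ge N^{\varepsilon/3}(j/P)^\kappa .
$$
Lemma 3.1(2) gives $\xi<N$, contrary to (3.9). ∎

Call a block a *gate* if it contains a contact and the jump leaving its last contact has length at least $m$.

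**Lemma 3.6.** *Assume (3.9) and fix $\varepsilon>0$. It is overwhelming under $\mathbf P$ that $R$ given consecutive blocks include at most $N^\varepsilon$ gates.*

*Proof.* Apply Lemma 3.5 with an exponent $\eta<c_1$. Integration gives
$$
\Gamma:=\sum_{r\le R}\mathbb E[V_{0,r}^\gamma;\,V_{0,r}<R^{2\kappa}]\le1+3N^\eta\log R\le N^{2\eta}.
$$
Call an interval of blocks *good* if $V_{b,b'}<R^{2\kappa}$ for all its subintervals $(b,b']$. An interval of at most $R$ blocks fails to be good with probability at most $N^\eta/R\le1/2$.

Fix an interval $J=(b_0,b_*]$ of at most $R$ blocks. Call a gate *internal* if its jump lands in $J$; all but at most one are internal. If a jump leaves gate $b$ and lands at $t$, its length is at least $(m+t-T_{bm})/2$. Expand $(1+\delta)^{\#\text{internal gates}}$ as a sum over sets of internal gates, and cut the configuration at the chosen gates. For any $q$ this gives
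$$
(1+\delta)^q\,\hat Z(\text{at least $q$ internal gates})\le(2|J|)^\kappa\,\Xi,
$$
where
$$
\Xi=\sum_{k\ge0}(C\delta)^k\sum_{b_0<b_1<\dots<b_{k+1}\le b_*}\ \prod_{i=0}^kV_{b_i,b_{i+1}}.
$$
Here $b_{k+1}$ is the block of the last contact.

Take $\delta=N^{-3\kappa\eta}$. Since $\gamma\le1$ and the factors in each product are independent,
$$
\mathbb E[\Xi^\gamma;\,J\text{ good}]\le\sum_{k\ge0}(C\delta)^{\gamma k}\Gamma^{k+1}\le2\Gamma .
$$
Take $q=N^{4\kappa\eta}$, so that $(1+\delta)^q$ exceeds every power of $N$. By (3.3) and Markov's inequality, it is overwhelming that $J$ is either not good or has fewer than $q$ internal gates. A union bound gives this for all subintervals $J$ of the given blocks at once.

Finally scan the blocks from left to right. Stop at the first block at which the interval scanned ceases to be good, and restart after it. These are stopping times, so the probability of $\Lambda$ or more stops is at most $2^{-\Lambda}$. Otherwise the blocks are covered by at most $\Lambda$ good intervals and $\Lambda$ single blocks. They then include at most $\Lambda(q+2)$ gates. Take $\eta$ small. ∎

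*Proof of Proposition 3.2.* Suppose first that $\lambda^*>\gamma$. By adding a jump at each end, the free weight of the configurations in a window $I$ of $N$ cycles with at least $q$ contacts is at most $C|I|^{2\kappa}e^{-\delta(q-1)}$ times a copy of $S_N^{(\delta)}$. Take $q=N^{\varepsilon/2}$, and apply Proposition 3.1, (3.3) and the bound $U_j\le\Lambda$.

Now let $\lambda^*\le\gamma$. Fix a large integer $M$, and put $\varrho=\lfloor N^{1/M}\rfloor$, $R=\varrho^2$ and $m_j=\varrho^j$ for $0\le j\le M-12$. Each $m_j$ satisfies (3.9). Enlarge the window to a multiple of the largest $m_j$, and put $q=N^{1/(2M^2)}$. By Lemma 3.6 and a union bound, it is overwhelming that, for every $j$, any $R$ consecutive $m_j$-blocks in the window include at most $q-1$ gates. We work on this event.

Let $n_j$ be the largest number of visited cycles in at most $R$ consecutive $m_j$-blocks of the window. We claim that $n_j\le q^{j+1}$. For $j=0$ every visited block is a gate, so the claim holds.

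Suppose that it holds for $j$, so that $n_j<\varrho$. A run of consecutive visited $m_{j+1}$-blocks then has fewer than $\varrho$ blocks, because $\varrho$ such blocks form $R$ blocks of size $m_j$. The run therefore contains at most $n_j$ visited cycles. Among $R$ consecutive $m_{j+1}$-blocks, every maximal run except the last is followed by an empty block, and so ends in a gate. Hence $n_{j+1}\le qn_j$, which proves the claim.

The window is covered by $O(N^{10/M})$ intervals of $R$ blocks of the largest size. It thus has at most $N^{11/M}$ visited cycles, and mass at most $\Lambda N^{11/M}$. Take $M$ large. ∎

### 3.5 Regeneration

Write $K_\theta=c_2r^{-\kappa}+K_\theta'$, with $c_2>0$ so small that $K'_\theta$ also satisfies (A1). Label each non-final jump as *fresh* or not, according to which term is used. The weight of a fresh jump does not depend on the positions of its ends.

Take $k$ independent labelled configurations, called *replicas*. A time is a *regeneration* if every replica has a contact there from which it leaves by a fresh jump.

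**Proposition 3.3.** *Suppose that $\lambda^*\le\gamma$, and fix $k$ and $\varepsilon>0$. For $N\ge\xi(\theta)$, it is overwhelming under $\mathbf P$ that a given window of $\lceil N^{1+\varepsilon}\rceil$ cycles either contains a regeneration or ends after time $n$.*

*Proof.* We first exclude long jumps. Suppose that a jump starts in cycle $i$ and lands in cycle $i+l+1$. Replace it by a passage through $T_i$ and $T_{i+l}$, with an arbitrary configuration in between. This shows that its probability under $\langle\cdot\rangle$ is at most $C(L_iL_{i+l+1})^\kappa/S_{i,i+l}$, with $L_0=1$.

Put $N_1=\lceil N^{1+\varepsilon/4}\rceil$. For $l\ge N_1$, Lemma 3.1(1) shows that the probability of this jump under $\mathbf P$ is at most $l^{-D}$, for any $D$ and large $N$. Sum over $l$ and over the $O(N^{1+\varepsilon}+l)$ relevant values of $i$. It is thus overwhelming that, if the window ends by time $n$, every replica has a contact in any $N_1$ consecutive cycles of it.

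Next divide the window into zones of $\lfloor N^{1+3\varepsilon/4}\rfloor$ cycles. Put $x=N^{\kappa(1+\varepsilon/2)}$. By Lemma 3.2, a stretch of weight $x$ and at most $\Lambda$ cycles starts at a given cycle with probability at least $N^{-1-2\varepsilon/3}$. It is therefore overwhelming that the second half of each zone contains one. Fix such data, with all cycle lengths in the window at most $\Lambda$, and select one stretch in each zone.

Let $[T_i,T_j]$ be a selected stretch, and condition on a replica outside this interval. Let $s$ and $t$ be its nearest contacts or endpoints on the left and right. Assume that it has a contact in cycles $i-N_1,\dots,i-1$, so that $T_i-s\le2N_1\Lambda$.

The choices with contacts at both $T_i$ and $T_j$ have total weight at least $c(2N_1\Lambda)^{-\kappa}x(t-T_j)^{-\kappa}$. For large $N$ this exceeds the weight of the direct jump from $s$ to $t$. By insertion, it is also at least $c\Lambda^{-4\kappa}$ times the weight of all choices with some contact in the interval. Given the contacts, each non-final jump is fresh with probability at least $c$.

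Hence, with conditional probability at least $(c\Lambda^{-4\kappa})^k$, all replicas have contacts at $T_i$ and $T_j$ and regenerate at $T_i$. This event depends only on the configurations inside the stretch. The assumed contacts lie outside all the selected stretches. We may therefore condition on the outside of each stretch in turn. The probability that all the assumed contacts are present and no regeneration occurs is at most
$$\{1-(c\Lambda^{-4\kappa})^k\}^{cN^{\varepsilon/4}},$$
which is smaller than any power of $1/N$. ∎

### 3.6 Estimate and Remarks

**Proposition 3.4.** *For every $\mathbf a\ne0$ and $\varepsilon\in(0,1)$, there is $C$ such that, for all $n\ge1$ and all $\theta$ near $\theta_0$,*
$$
\mathbb E|\partial^{\mathbf a}\log Z_n(\theta)|\le C\,n\,\min\{n,\xi(\theta)\}^{-1+\varepsilon}.
$$

*Proof.* Use labelled configurations. It suffices to bound the joint cumulant under $\langle\cdot\rangle$ of $\Phi_1,\dots,\Phi_k$, where each $\Phi_i$ is a derivative of the log-weight. Each $\Phi_i$ is a sum over jumps. By (A1), a jump together with its landing contact at $t$ contributes at most $Cu(Y_t)$, and the final jump contributes at most $C$.

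Take $k$ replicas. Put $\zeta=e^{2\pi\sqrt{-1}/k}$ and $\hat\Phi_i=\sum_{j=1}^k\zeta^j\Phi_i^{(j)}$, where $j$ indexes the replica. The joint cumulants of the $\hat\Phi_i$ of order less than $k$ vanish. Those of order $k$ are $k$ times the cumulants of the $\Phi_i$. The required cumulant therefore equals $k^{-1}\langle\prod_i\hat\Phi_i\rangle$, a classical formula [19].

Condition on the set of regenerations. It cuts $(0,n+1]$ into *pieces*, and we assign each jump to the piece in which it lands. The pieces are conditionally independent, and the law of each is invariant under permutation of the replicas.

Expand each $\hat\Phi_i$ as a sum over pieces. If a piece receives $j$ of the $k$ factors, a cyclic permutation of the replicas in that piece multiplies their product by $\zeta^{\pm j}$. The mean is thus zero unless one piece receives all the factors. Consequently,
$$
|\mathrm{cum}(\Phi_1,\dots,\Phi_k)|\le C\Big\langle\sum_{\text{pieces}}\mathfrak m(\text{piece})^k\Big\rangle, \tag{3.10}
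$$
where $\mathfrak m$ is the total mass of the replicas, with $1$ added for the last piece.

Let $\eta>0$ be small. Suppose that $n\le\xi(\theta)$. The first $n$ cycles cover $[1,n]$, so we apply Proposition 3.2 with $N=n$. On the exceptional event we bound the mass by $k\sum_{j\le n}U_j$ and use Cauchy–Schwarz. The mean of (3.10) is then at most $Cn^{k\eta}$.

Suppose that $n>\xi(\theta)$. By Proposition 3.1 we may assume that $\lambda^*\le\gamma$. Put $N=\max\{\xi(\theta),N_0\}$, with $N_0$ a large constant. At most $n/N+1$ windows of $N$ cycles cover $[1,n]$.

Consider the pieces that start in one of these windows, counting time $0$ in the first. They end within $H$ further cycles, where $H$ is the number of cycles needed to reach a regeneration or time $n+1$. Proposition 3.3 gives $\mathbf P(H>l)\le Cl^{-D}$ for every $D$ and all $l\ge N^{1+\eta}$.

If $H\le N^{1+\eta}$ and $N=\xi(\theta)$, apply Proposition 3.2 to $O(N^\eta)$ windows. The total mass of these pieces is at most $CN^{2\eta}$, outside an event of probability $N^{-D}$. If $H\le N^{1+\eta}$ and $N=N_0$, their mass has bounded moments.

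In all remaining cases, bound their mass by $1+k\sum U_j$, the sum running over $N+H$ cycles. Split according to the dyadic size of $H$ and use Cauchy–Schwarz. For $D$ large these cases contribute $O(1)$.

Each window therefore contributes at most $CN^{2k\eta}$ to the mean of (3.10). Take $\eta$ small. ∎

*Proof of Theorem 2.2.* The limit $F$ was obtained in Section 3.2. By Proposition 3.4 and compactness, all derivatives of $n^{-1}\log Z_n$ are bounded in $L^1$, locally uniformly in $\theta$. The function itself is bounded in $L^1$ by (A1) and (A2).

Sobolev's embedding and the Arzelà–Ascoli theorem show that $n^{-1}\log Z_n$ is tight in $C^r$ on every closed ball in $\Theta$, for every $r$. Any limit in law equals $F(\theta)$ almost surely at each $\theta$, and hence is the deterministic function $F$. This proves (1).

If $F(\theta)=0$, then $\xi(\theta)=\infty$ by Lemma 3.1. Proposition 3.4 now gives (2). ∎

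**Remark 3.1.** For the diffusion, $\langle\cdot\rangle$ is the smoothing distribution of the visits to $\mathsf B$. When $F(\theta)=0$, Proposition 3.2 shows that only $n^{o(1)}$ observation times are spent within range of the sensor, although the fitted diffusion is ergodic.

**Remark 3.2.** By Theorem 2.1, the Newton map of $\ell_n$ converges in probability to that of $\ell$, uniformly on compact sets where $\nabla^2\ell$ is invertible. Where $F=0$, however, the rows of $\nabla^2\ell$ vanish for all parameters that enter neither $\mu_\theta$ nor $\sigma_\theta$.

## 4 Examples

We show that the transition occurs in a correctly specified family, and then turn to the classical pinning model.

### 4.1 A Sensor with Unknown Gain

Fix a drift as in (D1) and a noise level $\sigma$. Let $h_\theta=\theta h$ for $\theta\in(0,\infty)$, where $h$ is smooth, positive on $(-b,b)$ and zero elsewhere.

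**Proposition 4.1.** *Suppose that $b$ is large enough, depending on the drift and $x_\star$. For any true gain $\theta_\star>0$, one has $F(\theta_\star)>0$, and $F(\theta)=0$ for all large $\theta$. Thus $\ell$ is $C^\infty$, is not analytic, and is constant on a half-line.*

*Proof.* Let $p_0$ be the density of pure noise and $p_{\theta_\star}$ the true density of the data. Then $\mathbb E[p_0/p_{\theta_\star}]=1$. Markov's inequality and Proposition 2.1 give $F(\theta_\star)\ge\mu^2/2$.

For large $b$, Appendix A allows $\mathsf B=[-b,b]$, and the kernels do not depend on $\theta$. Put $\bar w_\theta(y)=\int_{\mathsf B}w_\theta(y,x)\,dx$. We have $w_\theta(y,x)\le e^{y^2/(2\sigma^2)}$, and $w_\theta(y,x)\to0$ as $\theta\to\infty$ for $|x|<b$. By dominated convergence,
$$
\eta(\theta):=\int\bar w_\theta(y)^{3/4}\sup_{x}\psi(y;\theta_\star h(x),\sigma^2)\,dy\to0 .
$$
Bound each kernel in (2.1) by $Cr^{-3/2}$, raise to the power $3/4$, and condition on the true hidden path. This gives
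$$
\mathbb E[Z_n^{3/4}]\le\sum_{k\ge0}\eta(\theta)^k\Big(C\sum_{r\ge1}r^{-9/8}\Big)^{k+1}.
$$
The series is finite for large $\theta$, and then $F(\theta)=0$. The rest follows from Theorem 2.1. ∎

### 4.2 The Disordered Pinning Model

Let $cr^{-(1+\alpha)}\le K(r)\le Cr^{-(1+\alpha)}$ for $r\ge1$, with $\alpha>0$. Let $(\omega_t)$ be i.i.d. and non-constant, with all exponential moments finite. For $\beta>0$ and $h\in\mathbb R$, the free energy is
$$
F(\beta,h)=\lim_{n\to\infty}\frac1n\log\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k=n}\ \prod_{i=1}^kK(t_i-t_{i-1})e^{\beta\omega_{t_i}+h}.
$$
The quenched and annealed critical points are
$$h_c(\beta)=\sup\{h:F(\beta,h)=0\},\qquad h_a(\beta)=-\log\mathbb E[e^{\beta\omega_1}]-\log\sum_rK(r).$$

**Theorem 4.1.** *If $\alpha\ge1/2$, then $F$ is $C^\infty$ on $(0,\infty)\times\mathbb R$. For every $\alpha>0$, it is $C^\infty$ on $\{h>h_a(\beta)\}$. If $\alpha\ge1/2$ or $h_c(\beta)>h_a(\beta)$, then for every $k$,*
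$$
F(\beta,h_c(\beta)+\delta)=O(\delta^k)\qquad\text{as }\delta\downarrow0 .
$$

*Proof.* Take $\mathsf B$ to be a point of unit mass, $\bar K=K$, $w=e^{\beta\omega+h}$ and $u=1+|\omega|$. End a cycle whenever $|\omega_t|\le\rho$, where $\rho$ is so large that $\omega_t$ is non-constant on this event. Then (A1) and (A2) hold, and (A3)(a) holds if $\alpha\ge1/2$.

If $h>h_a(\beta)$, then $\mathbb E[Z_{t-1}]$ grows exponentially in $t$. Since $Z_{t-1}$ is independent of $\omega_t$,
$$\sum_{j\le t}\mathbb E[Z_{T_j-1}]\ge\mathbb P(|\omega_t|\le\rho)\,\mathbb E[Z_{t-1}].$$
So (A3)(b) holds on this open set. Apply Theorem 2.2 and Taylor's theorem. ∎

## 5 Summary

For the diffusions in (D1), the Hessian per observation has a smooth limit at every parameter value, and converges locally uniformly in probability. This holds even though the smoother can lose the hidden path on an open set of parameters. The same argument proves that the pinning transition is of infinite order under the conditions of Theorem 4.1.

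Three questions remain. First, [7] predicts a free energy of order $\exp(-c\delta^{-1/2})$, whereas we obtain only a bound smaller than every power. Second, our diffusion is one-dimensional and its sensor has finite range; multivariate models would need other estimates for the return kernel. Third, it would be useful to know how the cost of the unbiased estimators of [4, 14] grows near the transition.

## A Proof of Proposition 2.1

Let $\varphi$ be the standard Gaussian density. Put $\mathcal V_\theta=(a_\theta^2+a_\theta'-\mu_\theta^2)/2$, which vanishes outside $[-b_0,b_0]$. By Girsanov's theorem and Itô's formula, the unit-time transition density is
$$
e^{A_\theta(x')-A_\theta(x)-\mu_\theta^2/2}\,q_\theta(x,x'),\qquad q_\theta(x,x')=\varphi(x'-x)\,\mathbb E\Big[e^{-\int_0^1\mathcal V_\theta(\beta_t)dt}\Big],
$$
where $\beta$ is a Brownian bridge from $x$ to $x'$.

Take $\mathsf B=[-b,b]$ containing $x_\star$, $[-b_0,b_0]$ and the support of the sensor. Set
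$$w_\theta(y,x)=\exp\{(2yh_\theta(x)-h_\theta(x)^2)/(2\sigma_\theta^2)\},$$
which equals $1$ for $x\notin\mathsf B$. With $z_0=x$ and $z_r=x'$, define
$$
K_\theta(r,x,x')=\int_{(\mathsf B^c)^{r-1}}\prod_{i=1}^rq_\theta(z_{i-1},z_i)\,dz_{1:r-1},
$$
$$
\bar K_\theta(r,x)=\int_{(\mathsf B^c)^{r-1}}\prod_{i=1}^{r-1}q_\theta(z_{i-1},z_i)\,e^{A_\theta(z_{r-1})}dz_{1:r-1}.
$$
Splitting the likelihood according to the observation times spent in $\mathsf B$ gives the stated identity. The bounds on $\log w_\theta$ are immediate.

**Upper bounds on the kernels.** For the kernel bounds, $b_0$ need only refer to the drift. For $z\notin\mathsf B$, put $d(z)=|z|-b$ and $f(z)=e^{-c_3d(z)}$, where $c_3=\frac12\inf\mu_\theta$ over the parameter set considered.

On $\mathsf B^c$ write $q_\theta=P+E_\theta$. Here $P(z,z')=\varphi(z-z')$ if $z$ and $z'$ have the same sign, and $P(z,z')=0$ otherwise. The term $E_\theta$ involves only bridges that reach $[-b_0,b_0]$. The reflection principle gives
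$$
|\partial^{\mathbf a}E_\theta(z,z')|\le C_{\mathbf a}\,\varphi(|z|+|z'|-2b_0)\le C_{\mathbf a}'\,e^{-2(b-b_0)^2}f(z)f(z'),
$$
with constants independent of $b$.

The kernel $P$ describes a Gaussian walk killed on leaving a half-line. Its probability of surviving $r$ steps from $z$ is at most $C(1+d(z))r^{-1/2}$. Use this on the first third of the path and, by symmetry, on the last third. Use the bound $Cr^{-1/2}$ for the density on the middle third. It follows that
$$\int f\,P^rf\le C(r+1)^{-3/2}\qquad(r\ge0),$$
again independently of $b$.

Expand $(P+E_\theta)^r$. The convolution of $(r^{-3/2})_{r\ge1}$ with itself is at most $Cr^{-3/2}$. So the terms with $j$ factors $E_\theta$ contribute to $\int f\,|\partial^{\mathbf a}(P+E_\theta)^r|\,f$ at most
$$
C_{\mathbf a}(j+1)^{|\mathbf a|}\big(Ce^{-2(b-b_0)^2}\big)^j(r+1)^{-3/2}.
$$
Here $C$ does not depend on $\mathbf a$, since at most $|\mathbf a|$ factors are differentiated. Fix $b$ so large that these bounds are summable in $j$.

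For $x\in\mathsf B$ and $z\notin\mathsf B$, the functions $q_\theta(x,z)$, $q_\theta(z,x)$ and $e^{A_\theta(z)}$ are bounded by multiples of $f(z)$. So are all their derivatives in $\theta$. This proves the upper bounds in (A1).

**Lower bounds on the kernels.** The function $q_\theta$ is bounded below on compact sets, which deals with $r\le2$. For $r\ge3$, keep only the paths with $z_1,z_{r-1}\in[b+1,b+2]$ that stay above $b$ throughout the time interval $[1,r-1]$. The potential vanishes along this part of the path. The reflection principle bounds its weight below by $cr^{-3/2}$.

**The data.** At $\theta_\star$, the generator applied to $V(x)=\cosh(\mu_{\theta_\star}x)$ is at most $-cV+C$. The chain $(X_p)$ therefore satisfies a geometric drift condition. Its transition density is positive and continuous. On any interval $[-\rho,\rho]$, its transition kernel is thus bounded below by $\eta\nu$, for some $\eta\in(0,1)$ and some probability measure $\nu$ with a positive density.

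Take $\rho$ large and use the following splitting. Whenever $|X_p|\le\rho$ and $|Y_p|\le1$, end a cycle with probability $\eta$ and draw $X_{p+1}$ from $\nu$. If the cycle does not end, use the residual kernel. When $X_1\sim\nu$, the cycles are i.i.d., and $L_1$ has an exponential moment by the drift condition [20, Chapters 5 and 15].

The sensor is bounded and the noise is Gaussian. So $\mathbb E\exp\{c\sum_{p\le l}(1+Y_p^2)\}\le e^{Ccl}$ for small $c$. Summing over the values of $L_1$ and using Cauchy–Schwarz shows that $U_1$ has an exponential moment. This proves (A2). The law of the data started from $x_\star$ is absolutely continuous with respect to this one, because $\nu$ has a positive density.

Finally, $\mathbb P(L_1=1)>0$, and given $L_1=1$ the variable $Y_1$ has a density bounded below on $[-1,1]$. Let $G(y)=\int\rho(x)w_\theta(y,x)\,dx$ for a function $\rho\ge1$ as in (A3)(a). Since $h_\theta$ is not identically zero, $G''\ge c$ on $[-1,1]$, uniformly in $\rho$. Integrating by parts,
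$$
\int_{-1}^1G(y)(3y^2-1)\,dy=\frac14\int_{-1}^1G''(y)(1-y^2)^2\,dy\ge c .
$$
The function $3y^2-1$ has integral zero on $[-1,1]$. Cauchy–Schwarz therefore bounds the conditional variance of $G(Y_1)$ from below, which proves (A3)(a). ∎
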